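\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Alternating direction method of multipliers for convex programming:\\ convergence under random permutations is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a three-block convex quadratic program with rational data on which the alternating direction method of multipliers (ADMM), with unit penalty and unit dual step, converges linearly from every initial point in every fixed update order. From a computable family of initial points, the same method simulates a counter machine, however the three blocks are reordered between multiplier updates. If the machine does not halt, the iterates converge for every sequence of orders. If it halts and the orders are independent and uniform, the iterates grow exponentially with probability one. Thus almost sure convergence of randomly permuted ADMM from a given initial point is undecidable, even on a single problem that every fixed order solves.
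\end{abstract}

\section{Introduction}

We study the three-block convex program
\[
({\rm P})\qquad \min_{x=(x_1,x_2,x_3)}\ \{f(x_1):\ Ax:=A_1x_1+A_2x_2+A_3x_3=0\},
\]
in which $f$ is closed, proper and convex, and $x_2,x_3$ are free. Such programs arise when a problem with a single objective function is lifted by means of auxiliary variables. The augmented Lagrangian function with penalty $\beta>0$ is
\[
\mathcal L_\beta(x,\lambda)=f(x_1)+\lambda^TAx+\frac\beta2\|Ax\|^2 .
\]
Given a permutation $\pi_k$ of $\{1,2,3\}$, iteration $k$ of the alternating direction method of multipliers (ADMM) \cite{GM,GlM} is
\begin{equation}\label{admm}
\begin{cases}
x_i^{k}\in\arg\min_{x_i}\mathcal L_\beta(x,\lambda^{k-1}),\qquad i=\pi_k(1),\pi_k(2),\pi_k(3),\\
\lambda^{k}=\lambda^{k-1}+\beta Ax^{k},
\end{cases}
\end{equation}
where each minimization uses the latest values of the other blocks. If the $\pi_k$ are independent and uniformly distributed, \eqref{admm} is called randomly permuted ADMM (RP-ADMM).

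Li, Xia and Zhang \cite{LXZ} lifted the dual of a linearly constrained convex program to a problem with one nonsmooth block and two free blocks. They showed that every fixed order of its variables yields the balanced augmented Lagrangian method \cite{HY} or its dual-primal variant, and hence a Douglas--Rachford iteration. They left open what happens when the order is drawn anew in each iteration. Behind this lies a general question: once a lift makes all fixed orders convergent, how can one tell whether random orders converge too?

Randomization has mostly been seen as a remedy. Chen, He, Ye and Yuan \cite{CHYY} showed that three-block ADMM can diverge in a fixed order, and Xu and Wang \cite{XW} recently found periodic orbits with identity constraint blocks. Sun, Luo and Ye \cite{SLY} proved that the expected iterates of RP-ADMM converge on nonsingular linear systems. Chen, Li, Liu and Ye \cite{CLLY} extended this to quadratic objectives, and Mihi\'c, Zhu and Ye \cite{MZY} studied randomized variants for quadratic programming. Gao, Xu and Zhang \cite{GXZ} treated general convex objectives with a different method, which samples blocks independently and shortens the dual step. In the other direction, it is known that deterministic switching between two orders can cause divergence \cite{WYZ,YY}.

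In this paper we show that the general question has no algorithmic answer. We build one convex quadratic program of the form (P) and a computable sequence of rational initial points, indexed by the inputs of a counter machine. Table \ref{tab:main} summarizes the behavior of \eqref{admm} on this program. In particular, RP-ADMM can diverge with probability one where every fixed order converges globally, and no algorithm can recognize the initial points from which it does so. We know of no earlier undecidability result for RP-ADMM.

\begin{table}[htb]\centering
\caption{Behavior of \eqref{admm} with $\beta=1$ on the program of Section \ref{sec:lift}.}\label{tab:main}
\begin{tabular}{|l|l|l|l|}\hline
initial point & orders & iterates & proof\\ \hline
arbitrary & any fixed order & converge linearly & Theorem \ref{thm:fixed}\\ \hline
non-halting input & any sequence & converge linearly & Theorem \ref{thm:run}\\ \hline
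halting input & independent, uniform & grow exponentially a.s. & Theorem \ref{thm:halt}\\ \hline
\end{tabular}
\end{table}

There are two main difficulties. First, a random sequence of orders contains every finite pattern, so the simulation has to be exact under all orders. Second, halting produces an arbitrarily small signal, which random orders must amplify while all fixed orders damp it. The encoding of machines by piecewise linear maps is borrowed from \cite{KCG,SS}; it was used in \cite{BBKT} to prove that stability of saturated linear systems is undecidable. The amplification is a form of parametric resonance, and we analyze it by the classical idea of averaging \cite{KY}.

Section \ref{sec:why} isolates the effect of the order on one constraint. Section \ref{sec:lift} constructs the program. Sections \ref{sec:conv} and \ref{sec:div} prove convergence and divergence, respectively, and Section \ref{sec:concl} discusses the scope of the results.

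\section{Why the order matters}\label{sec:why}

Throughout, $\beta=1$, $\gamma=9/10$, and $\Delta x^k=x^k-x^{k-1}$, with the same notation for other sequences. Linear convergence means R-linear convergence.

\subsection{The running residual}

During iteration $k$, consider the vector $\lambda^{k-1}+Ax$ at the latest values of the blocks. Let $s_i^k$ and $r_i^k$ be its values just before and just after the update of block $i$. Put $\lambda^{-1}=\lambda^0-Ax^0$. Then
\begin{equation}\label{res}
r_i^k=s_i^k+A_i\Delta x_i^k,\qquad s^k_{\pi_k(1)}=2\lambda^{k-1}-\lambda^{k-2},\qquad \lambda^k=r^k_{\pi_k(3)},
\end{equation}
and $s_i^k=r_j^k$ if $j$ immediately precedes $i$. The optimality conditions are
\[
0\in\partial f(x_1^k)+A_1^Tr_1^k,\qquad A_2^Tr_2^k=0,\qquad A_3^Tr_3^k=0 .
\]

\subsection{A single copying constraint}

Suppose that one row of $Ax=0$ is
\begin{equation}\label{row}
d+y+w=0,
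\end{equation}
where the scalars $d,y,w$ belong to blocks $1,2,3$, respectively. Let $\chi$ be its multiplier. In this subsection $s_i^k$ and $r_i^k$ denote the entries in this row. Assume that for $k\ge1$
\begin{equation}\label{rowdyn}
d^k=-\alpha_k(s_1^k-d^{k-1}),\qquad r_2^k=F^k,\qquad r_3^k=0,\qquad 0\le\alpha_k\le\alpha,
\end{equation}
where $0<\alpha\le1/20$. One may think of $F^k$ as a force acting on $y$. By \eqref{res},
\[
\Delta y^k=F^k-s_2^k,\qquad r_1^k=s_1^k+\Delta d^k=(1-\alpha_k)(s_1^k-d^{k-1}).
\]
With $S^k=2\chi^{k-1}-\chi^{k-2}$, the six orders give
\begin{equation}\label{six}
\begin{array}{c|cccccc}
\pi_k&123&132&213&231&312&321\\ \hline
s_1^k&S^k&S^k&F^k&0&0&F^k\\
s_2^k&r_1^k&0&S^k&S^k&r_1^k&0\\
\chi^k&0&F^k&0&r_1^k&F^k&r_1^k
\end{array}
\end{equation}
Let $\Phi^0=\max\{|\chi^0|,|\chi^{-1}|,|d^0|/\alpha\}$ and $\Phi^k=\max\{\gamma\Phi^{k-1},|F^k|\}$.

\begin{lem}\label{lem:row}
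For all orders and all $k\ge1$ we have $|d^k|\le10\alpha\Phi^k$ and $|\chi^k|\le2\Phi^k$. Moreover, $|s_1^k-d^{k-1}|$, $|s_i^k|$ and $|r_i^k|$ are at most $8\Phi^k$.
\end{lem}

\begin{proof}
By induction, $|S^k|\le(4/\gamma+2/\gamma^2)\Phi^k\le7\Phi^k$ and $|d^{k-1}|\le\Phi^k$. Hence $|s_1^k-d^{k-1}|\le8\Phi^k$, which bounds $d^k$, $r_1^k$ and the other residuals. If block 1 is last, then $s_1^k\in\{0,F^k\}$, so $|\chi^k|\le|F^k|+|d^{k-1}|$. Otherwise $\chi^k\in\{0,F^k\}$.
\end{proof}

The next lemma is the source of the instability. The bounded variable $d$ has no effect on the mean speed of $y$ in a fixed order, but it changes that speed under random orders.

\begin{lem}\label{lem:speed}
The following statements hold with absolute constants.

{\rm(i)} If the order is fixed, there is a sequence $\tilde y^k=y^k+O(\Phi^k)$ with $\Delta\tilde y^k=F^k$ for $k\ge3$.

{\rm(ii)} Let the orders be independent and uniform, and let the initial values be deterministic. Suppose that $F^k$ and $\alpha_k$ depend only on $\pi_1,\dots,\pi_k$, and that $|F^k-F|\le\delta$ for $1\le k\le n$, with constants $F,\delta$. Then
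\[
\E(y^n-y^0)=n\mu F+O(n\delta+\Phi^0+|F|)
\]
for some $\mu=\frac34+O(\alpha)$. We can take $\mu=\frac34$ if $\alpha_k\equiv0$, and $\mu=\frac34-\frac{\alpha}{12}$ if $\alpha_k\equiv\alpha$.
\end{lem}

\begin{proof}
(i) Let $k\ge3$. By \eqref{six}, $s_2^k=\Delta d^k$ for the orders $123$ and $312$, $s_2^k=2\Delta d^{k-1}-\Delta d^{k-2}$ for $231$, and $s_2^k=0$ otherwise. Take $\tilde y^k-y^k$ to be $d^k$, $2d^{k-1}-d^{k-2}$ or $0$ accordingly.

(ii) Put $\bar\Phi^k=|F|+\delta+\gamma^k\Phi^0\ge\Phi^k$. Lemma \ref{lem:row} gives $r_1^k=s_1^k+O(\alpha\bar\Phi^k)$. Since $\pi_k$ is independent of the past, \eqref{six} yields
\[
\E\chi^k=\tfrac12F+O(\delta+\alpha\bar\Phi^k),\qquad \E s_2^k=\tfrac12\E S^k+O(\alpha\bar\Phi^k).
\]
Thus $\E\Delta y^k=\frac34F+O(\delta+\alpha\bar\Phi^k)$ for $k\ge3$. Summation proves the first claim.

Now let $\alpha_k\equiv\hat\alpha\in\{0,\alpha\}$. Up to errors $O(\delta)$, \eqref{six} gives
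\begin{align*}
\E d^k&=-\hat\alpha\big(\tfrac13(F+\E S^k)-\E d^{k-1}\big),\\
\E\chi^k&=\tfrac13F+\tfrac16(1-\hat\alpha)(F-2\E d^{k-1}),\\
\E s_2^k&=\tfrac13\E S^k+\tfrac16(1-\hat\alpha)(\E S^k-2\E d^{k-1}).
\end{align*}
The first two equations have the stationary solution $\E\chi=F/2$, $(1-\hat\alpha)\E d=-\hat\alpha F/2$. Substituting the second into the first shows that, for $k\ge3$, the deviation of $\E d^k$ from this value is at most $4\alpha/3$ times the largest of the three preceding deviations, plus $O(\delta)$. All deviations are therefore $O(\delta+\gamma^k(\Phi^0+|F|))$. At the stationary solution the third equation gives $\E s_2=(\frac14+\frac{\hat\alpha}{12})F$. Summing $\Delta y^k=F^k-s_2^k$ finishes the proof.
\end{proof}

\section{A lifted quadratic program}\label{sec:lift}

\subsection{Counter machines as products of projections}

A counter machine has finitely many states and finitely many counters with values in $\{0,1,2,\dots\}$. In each state other than the halting state, it either increments a counter, or branches on whether a counter is zero and decrements it if it is not. On input $m$, it starts with $m$ in its first counter and $0$ in the others. There is a machine $\mathcal M$ whose set of halting inputs is undecidable \cite{Min}. We fix one, and let its halting state lead to itself.

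Encode a configuration by a vector with the following entries: an entry $1$, one indicator bit for each state, and an entry $2^{-j}$ for each counter, where $j$ is its content. We append scratch entries and an output entry, all equal to zero. The output entry has index $0$ and the bit of the halting state has index $h$. The encodings form a bounded set. Let $e_i$ denote the coordinate vectors.

\begin{lem}\label{lem:machine}
There are orthogonal projections $\Pi_1,\dots,\Pi_{N-1}$, each onto a hyperplane $a_j^T\xi=0$ or a half-space $a_j^T\xi\ge0$ with rational $a_j\perp e_0$, such that $\Pi_{N-1}\cdots\Pi_1$ maps the encoding of each configuration to a positive multiple of the encoding of its successor.
\end{lem}

\begin{proof}
For $c=2^{-j}$, the number $(2c-1)_+$ indicates whether $j=0$. The product of two bits $q,q'$ is $(q+q'-1)_+$. The product of a bit $q$ and a number $c\in[0,2]$ is $(c+2q-2)_+$. We can thus compute the indicator of each branch of the machine. A new state bit is a sum of such indicators. A new counter entry is a sum of their products with $c/2$, $c$ or $2c$. Reading the constant $1$ from the encoding, we obtain a fixed program made of erasing, taking positive parts, halving, copying with either sign, and adding. It ends by erasing the scratch entries.

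The projections are positively homogeneous, so it suffices to realize each operation up to a positive factor common to all entries. Erasing and taking a positive part are projections. To halve $\xi_i$, project onto $\xi_i=\xi_l$, where $\xi_l$ is a zero scratch entry, and erase $\xi_l$. To double an entry, halve all other entries in use. To copy $\pm\xi_i$ into a zero entry $\xi_l$, project onto $\xi_l=\pm\xi_i$ and double both entries. To move $\xi_i+\xi_l$ into entry $i$, project onto $\xi_i=\xi_l$, erase $\xi_l$ and double $\xi_i$.
\end{proof}

Let $a_N=e_h-e_0$, and let $\Pi_N$ be the projection onto $a_N^T\xi=0$. It fixes the encoding of every non-halting configuration. Put $D_j=\R$ for a hyperplane and $D_j=\R_+$ for a half-space. Then $\Pi_j\xi$ is the point of least norm in $\xi+D_ja_j$.

Choose $N$ disjoint closed arcs $U_1,\dots,U_N$ of the unit circle, each shorter than a half circle. They are to avoid $(1,0)$ and to be numbered counterclockwise from that point. For each $j$, choose a maximum $p_j$ of two rational linear forms on $\R^2$ that is negative on a nondegenerate closed subarc $U_j^\circ$ of $U_j$, and positive on the circle outside the interior of $U_j$.

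\subsection{The program}

The program consists of two oscillators, called the \emph{clock} and the \emph{amplifier}, and a \emph{memory}. Its objective $f$ is the sum of the costs listed below.

An \emph{oscillator} has parameters $\varepsilon,\kappa>0$ and a set $I\subseteq\{1,2,3\}$. Put $\theta=\varepsilon^3$. There is a scalar variable $y_i$ in block $i$ for each $i\in I$, and there are two scalar variables $P,Z$ in block 1. With the abbreviation $z=\sum_{i\in I}y_i$, the oscillator has the cost $\frac12\kappa\theta P^2$ and the two rows
\begin{equation}\label{osc}
-\theta(z+\kappa P)+\iota=0,\qquad \varepsilon(z-Z)=0 .
\end{equation}
The term $\iota$ is specified below. The multipliers of these rows are $\rho$ and $\nu$, and we put $u=(\rho,z)$. A \emph{gate} with control function $p$ is a scalar variable $d$ of block 1 with the cost
\begin{equation}\label{gate}
\tfrac12t^2,\qquad t=\big(|d|+\varepsilon^2p(P,Z)\big)_+ .
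\end{equation}
The two oscillators have separate variables, rows and parameters. We use the same letters for both, and add the subscripts ${\rm c}$ and ${\rm a}$ when needed.

\medskip\noindent\emph{Clock.} Here $\kappa=3/2$, $I=\{1,2,3\}$ and $\iota=0$. There are three copying rows
\[
y_i+\sum_{j\ne i}w_{ij}=0,\qquad i=1,2,3,
\]
where $w_{ij}$ is a free variable of block $j$. There are $N$ gates $d_j\in D_j$, with control functions $p_j$.

\medskip\noindent\emph{Memory.} Block 1 contains a free vector $\ell$ and a scalar $v\ge0$, with the cost $\frac16\|\ell\|^2+\frac12v^2$. The rows of the memory are
\[
\sum_{j=1}^Nd_ja_j+\ell-ve_0=0 ,
\]
and their multiplier is $\xi$.

\medskip\noindent\emph{Amplifier.} Here $\kappa=\alpha^2$, $I=\{2\}$ and $\iota=\theta_{\rm a}v$. There is one copying row \eqref{row}, with $y=y_2$ and a free variable $w$ of block 3. Its variable $d$ is a gate with $p(P,Z)=\max\{P,-Z\}$, and has the additional cost $\frac12(\alpha^{-1}-1)d^2$.

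\medskip
We call this problem (Q). It has the form (P), and $(x,\lambda)=(0,0)$ is a saddle point. If each $t$ is made a variable of block 1, subject to four linear inequalities, then (Q) becomes a convex quadratic program with the same ADMM iterates.

The parameters are chosen in the following order, each sufficiently small: a rational $\alpha\le1/20$, then $\varepsilon_{\rm c}$, then $\varepsilon_{\rm a}$. The last two are reciprocals of integers, and we put $n=1/\varepsilon_{\rm a}$. From now on, unless stated otherwise, the constants $c,C>0$ and those in $O(\cdot)$ may depend on $\alpha$ and on the data of the preceding subsection. They do not depend on $\varepsilon_{\rm c}$, $\varepsilon_{\rm a}$, the iteration, the orders or the initial point.

\begin{lem}\label{lem:unique}
Every subproblem of \eqref{admm} for {\rm(Q)} has exactly one solution.
\end{lem}

\begin{proof}
The copying rows give $A_2$ and $A_3$ full column rank. The subproblem of block 1 is a feasible convex quadratic program that is bounded below, so it has a solution. By strict convexity of the square, all solutions share $A_1x_1$, $\ell$, $v$, the amplifier's $d$, and every $P$ and $t$. The copying rows and \eqref{osc} then determine all variables except the $d_j$.

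If $t_j>0$, then $|d_j|$ is constant on the convex solution set, and hence so is $d_j$. If $t_j=0$, then $d_j=0$ unless $p_j(P,Z)<0$. This inequality holds for at most one $j$, and the memory rows determine that remaining $d_j$.
\end{proof}

\subsection{Reduced equations}

The optimality condition of a gate with domain $D\in\{\R,\R_+\}$ is
\begin{equation}\label{gateopt}
0\in g+t\,\partial|\cdot|(d)+N_D(d),
\end{equation}
where $N_D$ is the normal cone. At iteration $k$ we have $g=a_j^T\xi^k$ for gate $j$ of the clock. For the amplifier, $g=d^k/\alpha+s_1^k-d^{k-1}$, with $s_1^k$ taken in row \eqref{row}. It follows that
\begin{equation}\label{gatefacts}
gd\le0,\qquad t=|g|\ \text{ if }d\ne0,\qquad t\le\varepsilon^2|p(P,Z)|+|g| .
\end{equation}
We call a gate \emph{closed} if $d=0$, which is the case whenever $\varepsilon^2p(P,Z)>|g|$. We call it \emph{open} if $t=0$.

Let $F_i^k$ be the entry of $r_i^k$ in the copying row of $y_i$. By \eqref{gatefacts}, the amplifier satisfies \eqref{rowdyn} with $F^k=F_2^k$. We can take $\alpha_k=0$ when its gate is closed and $\alpha_k=\alpha$ when it is open. In the clock, the blocks $j\neq i$ leave a zero residual in the copying row of $y_i$. Its multiplier $\chi_i$ therefore satisfies
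\begin{equation}\label{clockrow}
\chi_i^k=\mathbf 1_{\{\pi_k(3)=i\}}F_i^k,\qquad
\Delta y_i^k=F_i^k-\mathbf 1_{\{\pi_k(1)=i\}}(2\chi_i^{k-1}-\chi_i^{k-2}).
\end{equation}

For either oscillator, let $R^k$ be the entry of $r_1^k$ in the first row of \eqref{osc}. We measure errors against
\begin{equation}\label{W}
W^k=\max\{\gamma W^{k-1},\|u^k\|,\eta^k\},
\end{equation}
where $\eta^k=\|\xi^k\|/\theta$ for the clock and $\eta^k=|\iota^k|$ for the amplifier. Here $W^0$ is any positive number with the following properties. It bounds $\|u^0\|$, $|P^0|$ and $|\iota^0|$. The number $\theta W^0$ bounds the absolute values of $\nu$ and of the copying multipliers at the indices $0$ and $-1$. For the amplifier we also require $|d^0|\le\theta W^0$ and $\theta\|\xi^0\|\le W^0$.

\begin{lem}\label{lem:slow}
For either oscillator, all orders and all $k\ge1$,
\begin{align*}
(P^k,Z^k)&=u^k+O(\varepsilon W^k),\\
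\Delta\rho^k&=-\theta(\kappa\rho^k+z^k)+\iota^k+O(\varepsilon\theta W^k),\\
F_i^k&=\theta\rho^k+\theta\,O(\varepsilon W^k+|\iota^k|+|\iota^{k-1}|).
\end{align*}
Moreover, $R^k=O(W^k)$, and every gate has $t=O(\varepsilon^2W^k)$ and $g=O(\theta W^k)$. The multiplier $\nu^k$, the copying multipliers, the increments of the variables $y$ and $w$, and the amplifier's $d^k$ are $O(\theta W^k)$.
\end{lem}

\begin{proof}
Put $H^0=W^0$ and
\[
H^k=\max\Big\{\gamma H^{k-1},\,W^k,\,\|(P^k,Z^k)\|,\,\theta^{-1}\max_i|F_i^k|\Big\}.
\]
We first prove the estimates with $H=H^k$ in place of $W^k$. Lemma \ref{lem:row} and \eqref{clockrow} give the bounds for the copying rows. Together with the definition of $\eta^k$, they also give $g=O(\theta H)$. By \eqref{gatefacts}, $t=O(\varepsilon^2H)$. The gates therefore contribute $O(\varepsilon^4H)$ to the optimality conditions of $P$ and $Z$.

Consider the second row of \eqref{osc}. The optimality condition of $Z$ shows that the entry of $r_1^k$ in this row is $O(\theta H)$. Blocks 2 and 3 change this entry by $O(\varepsilon\theta H)$. By \eqref{res}, it follows first that $\nu^k=O(\theta H)$, and then that the entries of all $r_i^k$ are $O(\theta H)$. Thus $z^k-Z^k=\Delta\nu^k/\varepsilon=O(\varepsilon^2H)$.

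In the first row of \eqref{osc}, blocks 2 and 3 change the residual by $O(\theta^2H)$, and block 1 changes it by $\Delta\iota^k+O(\theta H)$. Hence $R^k=\rho^k+O(\theta^2H)$, and the entry of every $r_i^k$ is $\rho^k+O(\theta H+|\Delta\iota^k|)$. The optimality condition of $P$ is $\kappa\theta(P^k-R^k)=O(\varepsilon^4H)$, so $P^k=\rho^k+O(\varepsilon H)$. The multiplier update now gives the formula for $\Delta\rho^k$. By the optimality condition of $y_i$, the number $F_i^k$ equals $\theta$ times the entry of $r_i^k$ in the first row minus $\varepsilon$ times its entry in the second. This gives the formula for $F_i^k$.

These estimates bound $\|(P^k,Z^k)\|$ and $|F_i^k|/\theta$ by $CW^k+C\varepsilon H^k$, with $C\ge1$. If $C\varepsilon\le1/2$, induction yields $H^k\le2CW^k$.
\end{proof}

\begin{lem}\label{lem:memory}
For all orders and all $k\ge1$, with $\theta,R,W,u,\iota$ those of the amplifier,
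\begin{gather}
4\xi^k=\xi^{k-1}+\sum_jd_j^ka_j-v^ke_0,\qquad v^k=(\xi_0^k-\theta R^k)_+,\label{mem}\\
\max\{\|\xi^k\|,v^k\}\le3^{-k}\|\xi^0\|+O(\theta W^k),\qquad 0\le\iota^k\le3^{-k}W^0+O(\theta^2W^k).\label{membound}
\end{gather}
Consequently $W^k=\max\{\gamma W^{k-1},\|u^k\|\}$, and $\iota^k=O(\varepsilon\theta W^k)$ for $k\ge n$.
\end{lem}

\begin{proof}
Only block 1 occurs in the memory rows, so its residual there is $\xi^k$. The optimality conditions of $\ell$ and $v$ give $\ell^k=-3\xi^k$ and \eqref{mem}. Take the inner product of the first equation in \eqref{mem} with $\xi^k$. By \eqref{gatefacts}, $4\|\xi^k\|\le\|\xi^{k-1}\|+v^k$. Also $v^k\le\|\xi^k\|+\theta|R^k|$. Therefore $3\|\xi^k\|\le\|\xi^{k-1}\|+O(\theta W^k)$. Iterating this inequality and using $W^l\le\gamma^{l-k}W^k$ for $l\le k$ proves \eqref{membound}. Finally, $\iota^k\le(2.7^{-k}+O(\theta^2))W^k$, which implies both remaining claims.
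\end{proof}

\section{Convergence}\label{sec:conv}

For an oscillator with damping $\kappa$, write
\[
M(\mu)=\begin{pmatrix}-\kappa&-1\\ \mu&0\end{pmatrix}.
\]
For the clock, Lemma \ref{lem:slow} gives $\Delta u^k=O(\theta W^k)$. Summing \eqref{clockrow} over $i$, we then obtain
\begin{equation}\label{clock}
\Delta u^k=\theta M(\mu_k)u^{k-1}+O(\varepsilon\theta W^k),\qquad 1\le\mu_k\le4,
\end{equation}
for $k\ge3$, where
\[
\mu_k=3-2\cdot\mathbf 1_{\{\pi_k(1)=\pi_{k-1}(3)\}}+\mathbf 1_{\{\pi_k(1)=\pi_{k-2}(3)\}} .
\]
If $\chi_i^0=\chi_i^{-1}=0$ for all $i$, then \eqref{clock} also holds for $k=1,2$, with the undefined indicators omitted.

\subsection{Fixed orders}

\begin{lem}\label{lem:stable}
{\rm(i)} For any sequence of orders, if $\xi^k\to0$ linearly, then $W_{\rm c}^k\to0$ linearly.

{\rm(ii)} For any fixed order, $W_{\rm a}^k\to0$ linearly.
\end{lem}

\begin{proof}
We claim that in both cases there are a sequence $\tilde u^k=u^k+O(\theta W^k)$ and a norm $\|\cdot\|_*$, independent of $\varepsilon$, such that for large $k$
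\begin{equation}\label{contract}
\|\tilde u^k\|_*\le(1-c\theta)\|\tilde u^{k-1}\|_*+C\varepsilon\theta W^k .
\end{equation}

In case (i), take $\tilde u=u$ and $\|u\|_*^2=2\rho^2+\rho z+z^2$. The derivative of this quadratic form in the direction $M(\mu)u$ is
\[
-(6-\mu)\rho^2+(2\mu-\tfrac{11}2)\rho z-z^2 .
\]
It is affine in $\mu$ and negative definite at $\mu=1$ and $\mu=4$. So \eqref{clock} implies \eqref{contract}.

In case (ii), take $\tilde u=(\rho,\tilde y)$, with $\tilde y$ from Lemma \ref{lem:speed}(i). For $k>n$, Lemmas \ref{lem:slow} and \ref{lem:memory} give $\Delta\tilde u^k=\theta M(1)\tilde u^{k-1}+O(\varepsilon\theta W^k)$. The matrix $M(1)$ has negative trace and positive determinant, so it has a quadratic Lyapunov function. This again gives \eqref{contract}.

The term $\eta^k$ in \eqref{W} decays linearly in case (i), and can be omitted in case (ii). Choose $q<1$ with $q\ge\max\{\gamma,1-c\theta/2\}$ and, in case (i), with $q^{-k}\eta^k$ bounded. Put $B_k=\max_{l\le k}q^{-l}\|\tilde u^l\|_*$. Then \eqref{W} gives $q^{-k}W^k\le C(B_k+K)$, where $K$ depends on the run but not on $k$. For large $k$,
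\[
q^{-k}\|\tilde u^k\|_*\le(1-c\theta/2)B_{k-1}+C\varepsilon\theta(B_k+K).
\]
If $C\varepsilon\le c/4$, then $B_k>B_{k-1}$ forces $B_k\le K$. Hence $B_k$ is bounded, and so is $q^{-k}W^k$.
\end{proof}

\begin{thm}\label{thm:fixed}
For every fixed order and every initial point, the iterates of \eqref{admm} for {\rm(Q)} converge linearly to a saddle point.
\end{thm}

\begin{proof}
Lemma \ref{lem:stable}(ii), \eqref{membound} and Lemma \ref{lem:stable}(i) show in turn that $W_{\rm a}^k$, $(\xi^k,v^k)$ and $W_{\rm c}^k$ tend to zero linearly. By Lemma \ref{lem:slow}, so do all multipliers, all $P,Z,t$, and the increments of all variables $y,w$. The same holds for $\ell^k=-3\xi^k$ and for the gates, since $|d|\le t+\varepsilon^2|p(P,Z)|$. Thus $(x^k,\lambda^k)$ converges linearly to a point $(x^*,0)$ with $f(x^*)=0=\min f$. Since $Ax^k=\Delta\lambda^k$, we have $Ax^*=0$.
\end{proof}

\begin{rem}
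As in \cite{LXZ}, a cyclic shift of a fixed order only changes the initial point. Theorem \ref{thm:fixed} therefore covers all $24$ fixed orders of $x_1,x_2,x_3,\lambda$.
\end{rem}

\subsection{Exact simulation under arbitrary orders}

Let (Q$_0$) be obtained from (Q) by deleting $v$ and the amplifier. All statements about the clock, and the first equation in \eqref{mem} with $v=0$, hold for (Q$_0$) with the same proofs.

\begin{lem}\label{lem:clock}
There is an integer $T$, independent of $\varepsilon_{\rm a}$, with the following property. Run \eqref{admm} on {\rm(Q)} or {\rm(Q$_0$)} with any orders. Start from $x^0=0$ and $\rho_{\rm c}^0=1$, with the other multipliers of the clock equal to zero. As long as
\begin{equation}\label{small}
\|\xi^k\|+v^k\le\theta_{\rm c}\gamma^k
\end{equation}
has held from $k=0$ on, the direction of $u_{\rm c}^k$ turns counterclockwise and completes a revolution within every $T$ iterations. In each revolution it visits every $U_j^\circ$ and every gap between the arcs $U_j$. Gate $j$ is closed when the direction is outside $U_j$, and open when it is in $U_j^\circ$.
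\end{lem}

\begin{proof}
Take $W^0=1$. We show by induction that $W^k=\|u^k\|\ge\gamma^k$. By \eqref{small}, $\eta^k\le\gamma\|u^{k-1}\|$, so $W^k=\max\{\gamma\|u^{k-1}\|,\|u^k\|\}$. Since $\Delta u^k=O(\theta W^k)$, we get $\|u^k\|\ge\gamma\|u^{k-1}\|$, as required.

For $\mu\ge1$,
\[
\det\big(u,M(\mu)u\big)=\mu\rho^2+\tfrac32\rho z+z^2\ge\tfrac14\|u\|^2 .
\]
By \eqref{clock}, the angle of $u^k$ increases in each iteration by an amount between $c\theta$ and $C\theta$. This proves the claims about the direction.

Lemma \ref{lem:slow} gives $p_j(P^k,Z^k)=p_j(u^k)+O(\varepsilon\|u^k\|)$. Outside $U_j$, the number $\varepsilon^2p_j(P^k,Z^k)$ is thus at least $c\varepsilon^2\|u^k\|$. It exceeds $|g|=O(\varepsilon^3\|u^k\|)$, and the gate is closed. In $U_j^\circ$ all other gates are closed. Then \eqref{mem} and \eqref{small} give $d_j^k=O(\varepsilon^3\|u^k\|)$, whereas $\varepsilon^2p_j(P^k,Z^k)\le-c\varepsilon^2\|u^k\|$. Hence $t_j=0$.
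\end{proof}

Fix a rational $\sigma_0>0$ such that $\sigma_0$ times the norm of any encoding is at most $\theta_{\rm c}\gamma^T/4$. The \emph{initial point of input $m$} is defined as follows: $x^0=0$, $\rho_{\rm c}^0=1$, $\xi^0$ is $\sigma_0$ times the encoding of the initial configuration of $\mathcal M$ on input $m$, and all other multipliers are zero. This point is rational and computable from $m$.

\begin{lem}\label{lem:sim}
Run \eqref{admm} on {\rm(Q$_0$)} from the initial point of input $m$, with any orders. Then $\|\xi^k\|\le4^{-k}\|\xi^0\|$. The vector $4^k\xi^k$ does not change in the gaps between the arcs, and each passage through $U_j$ applies exactly $\Pi_j$ to it. As long as $\xi_0^k$ remains zero, this run, extended by zeros, is the run on {\rm(Q)}.
\end{lem}

\begin{proof}
The bound follows from \eqref{mem} and \eqref{gatefacts}. So \eqref{small} holds for all $k$, and Lemma \ref{lem:clock} applies. In a gap all gates are closed. In $U_j$ we have $4\xi^k=\xi^{k-1}+d_j^ka_j$.

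Write $\Pi_j\xi^{k-1}=\xi^{k-1}+d^*a_j$. The conditions $d_j^k\in D_j$ and $d_j^k\,a_j^T\xi^k\le0$ place $d_j^k$ between $0$ and $d^*$. Thus $4\xi^k$ lies on the segment from $\xi^{k-1}$ to $\Pi_j\xi^{k-1}$, and has the same projection as $\xi^{k-1}$. At least once during the passage the gate is open, and then \eqref{gateopt} gives $d_j^k=d^*$. For the rest of the passage $d^*=0$. The net effect is therefore $\Pi_j$.

If $\xi_0^k=0$ and the amplifier has been zero so far, then zero values of $v$ and of the amplifier's variables satisfy their optimality conditions. Lemma \ref{lem:unique} proves the last claim.
\end{proof}

\begin{thm}\label{thm:run}
Suppose that $\mathcal M$ does not halt on input $m$. Then, for every sequence of orders, the iterates of \eqref{admm} for {\rm(Q)} from the initial point of input $m$ converge linearly to a saddle point.
\end{thm}

\begin{proof}
By Lemmas \ref{lem:machine} and \ref{lem:sim}, each revolution of the run on (Q$_0$) performs one step of $\mathcal M$. Only gate $N$ can change $\xi_0$. Every passage through $U_N$ begins with $\xi_h=\xi_0=0$, so $d_N$ stays zero. Hence $\xi_0^k=0$ for all $k$, and in the run on (Q) both $v$ and the amplifier remain zero. Now apply Lemma \ref{lem:stable}(i) and conclude as in Theorem \ref{thm:fixed}.
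\end{proof}

\section{Divergence and undecidability}\label{sec:div}

In this section, oscillator quantities without a subscript belong to the amplifier.

\subsection{Halting excites the amplifier}

\begin{lem}\label{lem:seed}
Suppose that $\mathcal M$ halts on input $m$. There is an integer $k_*$ such that, for every sequence of orders and every $k\ge k_*$, the run on {\rm(Q)} from the initial point of input $m$ satisfies $u^k\ne0$ and
\begin{equation}\label{regime}
\begin{gathered}
\Delta\rho^k=-\theta(\kappa\rho^k+z^k)+O(\varepsilon\theta\|u^k\|),\qquad F^k=\theta\rho^k+O(\varepsilon\theta\|u^k\|),\\
(P^k,Z^k)=u^k+O(\varepsilon\|u^k\|).
\end{gathered}
\end{equation}
Moreover, $\Delta u^k$, $\chi^k$, $\chi^{k-1}$, $d^k$ and $g$ are $O(\theta\|u^k\|)$.
\end{lem}

\begin{proof}
Consider the revolution in which the halting state is first computed. Let $k_0$ be its first iteration in the gap between $U_{N-1}$ and $U_N$. By Lemma \ref{lem:clock}, $k_0$ is bounded independently of the orders. By Lemma \ref{lem:sim}, the amplifier is zero up to $k_0$, and $\xi^{k_0}$ is $\sigma$ times the encoding of a halting configuration, for some $\sigma>0$.

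We restart the estimates for the amplifier at $k_0$. In this proof a superscript $l$ refers to iteration $k_0+l$. We may take $W^0=\theta\|\xi^{k_0}\|$, which lies between $\theta\sigma$ and $C\theta\sigma$. Lemma \ref{lem:slow} gives
\begin{equation}\label{kick}
\Delta u^l=(\iota^l,0)+O(\theta W^l).
\end{equation}
Since $n\theta=\varepsilon^2$, \eqref{membound} and \eqref{kick} imply
\[
\|u^l\|\le\tfrac12W^0+O(\varepsilon^2)\max_{j\le2n}W^j\qquad(l\le2n).
\]
Therefore $W^l\le W^0$ for $l\le2n$.

We next bound the input from below. Take $\varepsilon$ so small that $n\ge T$. For $l\le T$, \eqref{membound} and the choice of $\sigma_0$ give
\[
\|\xi^l\|+v^l\le4\|\xi^{k_0}\|\le\theta_{\rm c}\gamma^{k_0+T}.
\]
So Lemma \ref{lem:clock} still applies. There is thus an $l_0\le T$ such that all clock gates other than gate $N$ are closed for $1\le l\le l_0$, and gate $N$ is open at $l_0$. Put $X^l=\xi_h^l+\xi_0^l$. Then $X^0=\sigma$ and $4X^l=X^{l-1}-v^l$ for $l\le l_0$. At $l_0$ we have $\xi_h=\xi_0$, so the formula for $v$ in \eqref{mem} gives $X^{l_0}\le2v^{l_0}+O(\theta^2\sigma)$. Hence
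\[
\sigma=4^{l_0}X^{l_0}+\sum_{l=1}^{l_0}4^{l-1}v^l\le4^T\Big(3\sum_{l=1}^{T}v^l+O(\theta^2\sigma)\Big).
\]
For small $\varepsilon$ it follows that $\sum_{l\le T}\iota^l\ge c_TW^0$, where $c_T>0$ depends on $T$ but not on $\varepsilon$, $m$ or the orders. All $\iota^l$ are nonnegative, so \eqref{kick} yields
\[
\rho^{2n}\ge\big(c_T-O(\varepsilon^2)\big)W^0>\gamma^nW^0\ge\gamma^nW^n .
\]

Thus $W^l=\gamma W^{l-1}$ cannot hold for all $n<l\le2n$. By Lemma \ref{lem:memory}, $W^l=\|u^l\|>0$ for some $l$ in this range. For $l>n$ we have $\Delta u^l=O(\theta W^l)$, so this equality persists, by the induction used in Lemma \ref{lem:clock}. Lemmas \ref{lem:slow} and \ref{lem:memory} now give all the assertions from iteration $k_0+2n$ on.
\end{proof}

\subsection{Growth under random orders}

\begin{thm}\label{thm:halt}
Suppose that $\mathcal M$ halts on input $m$. Then the iterates of RP-ADMM for {\rm(Q)} from the initial point of input $m$ satisfy
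\[
\liminf_{k\to\infty}\frac1k\log\|(x^k,\lambda^k)\|>0\qquad\text{almost surely.}
\]
\end{thm}

\begin{proof}
Fix $k\ge k_*$. Write $u=(\rho,z)=u^k$, and let $\E_k$ denote expectation conditional on $\pi_1,\dots,\pi_k$. During the next $n$ iterations $u$ changes by $O(\varepsilon^2\|u\|)$. By Lemma \ref{lem:seed}, throughout this window
\[
F^{k+l}=\theta\rho+O(\varepsilon\theta\|u\|),\qquad p(P,Z)=p(u)+O(\varepsilon\|u\|),\qquad |d|+|g|=O(\varepsilon^3\|u\|),
\]
where $p(u)=\max\{\rho,-z\}$. For a sufficiently large constant $C_1$ there are three cases.
\begin{enumerate}
\item If $p(u)\ge C_1\varepsilon\|u\|$, the gate is closed throughout the window.
\item If $p(u)\le-C_1\varepsilon\|u\|$, the gate is open throughout the window, and $\rho<0<z$.
\item Otherwise $|\rho z|\le C_1\varepsilon\|u\|^2$.
\end{enumerate}
Apply Lemma \ref{lem:speed}(ii) conditionally, with $F=\theta\rho$, $\delta=O(\varepsilon\theta\|u\|)$ and $\Phi^0=O(\theta\|u\|)$. Together with \eqref{regime}, it gives
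\begin{equation}\label{drift}
\E_k(u^{k+n}-u)=n\theta\big(M(\mu)u+O(\varepsilon\|u\|)\big).
\end{equation}
Here $\mu=\frac34$ in case 1 and $\mu=\frac34-\frac\alpha{12}$ in case 2. In all three cases
\begin{equation}\label{mu}
|\mu-\tfrac34|\le C_0\alpha,\qquad (\mu-\tfrac34)\rho z=\tfrac{\alpha}{12}(-\rho)_+z_++O(\varepsilon\|u\|^2),
\end{equation}
where $C_0$ is an absolute constant.

Let $\omega=\sqrt3/2$, and use the polar coordinates $\omega\rho=\varrho\cos\varphi$, $z=\varrho\sin\varphi$. Put
\[
G(\varphi)=\frac{(-\cos\varphi)_+(\sin\varphi)_+}{12\,\omega},
\]
and let $\bar G>0$ be the mean of $G$ over a period. A dot denotes the derivative in the direction $M(\mu)u$. By \eqref{mu} and $\kappa=\alpha^2$,
\begin{align*}
\frac{\dot\varrho}{\varrho}&=-\kappa\cos^2\varphi+\frac{(\mu-\frac34)\rho z}{\varrho^2}\ge\alpha G(\varphi)-\alpha^2-O(\varepsilon),\\
\dot\varphi&=\omega\,\frac{\mu\rho^2+\kappa\rho z+z^2}{\varrho^2}.
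\end{align*}
In particular, $|\dot\varphi-\omega|$ is at most an absolute constant times $\alpha$. Define
\[
L(u)=\log\varrho+\frac\alpha\omega\int_0^\varphi\big(\bar G-G(\phi)\big)\,d\phi .
\]
The integral is periodic in $\varphi$, so $L$ is well defined for $u\neq0$ and $L(u)-\log\|u\|$ is bounded. The estimates above give
\[
\nabla L(u)^TM(\mu)u\ge\alpha\bar G-C_2\alpha^2-O(\varepsilon),
\]
with an absolute constant $C_2$. Our requirement on $\alpha$ is $C_2\alpha\le\bar G/2$.

Since $G$ is Lipschitz, $\nabla L$ is locally Lipschitz away from zero, and it is homogeneous of degree $-1$. The Taylor remainder of $L$ over the window is therefore $O((n\theta)^2)$. For small $\varepsilon$, \eqref{drift} implies
\[
\E_k\big(L(u^{k+n})-L(u^k)\big)\ge\tfrac14n\theta\alpha\bar G .
\]
These increments are also bounded by $O(n\theta)$ for all orders. Apply the strong law for bounded martingale differences along $k=k_*+jn$. It gives
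\[
\liminf_{j\to\infty}\frac{L(u^{k_*+jn})}{jn}\ge\tfrac14\theta\alpha\bar G\qquad\text{almost surely.}
\]
Within a window $\log\|u^k\|$ changes by a bounded amount, and $u^k$ consists of two entries of $(x^k,\lambda^k)$. This proves the theorem.
\end{proof}

\subsection{Undecidability}

\begin{thm}\label{thm:main}
There is a three-block convex quadratic program with rational data for which, with $\beta=1$, the following statements hold.

{\rm(i)} Every subproblem of \eqref{admm} has a unique solution, and every fixed order converges linearly to a saddle point from every initial point.

{\rm(ii)} No algorithm decides, given a rational initial point, whether RP-ADMM converges from it almost surely. This remains true under the promise that either \eqref{admm} converges linearly to a saddle point for every sequence of orders, or the iterates of RP-ADMM grow exponentially almost surely.
\end{thm}

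\begin{proof}
Take (Q). Its parameters and $\sigma_0$ are finitely many rational numbers that do not depend on the input of $\mathcal M$. Part (i) follows from Lemma \ref{lem:unique} and Theorem \ref{thm:fixed}. By Theorems \ref{thm:run} and \ref{thm:halt}, the initial point of each input $m$ satisfies the promise, and the second alternative occurs exactly when $\mathcal M$ halts on $m$. An algorithm as in (ii) would therefore decide the halting set of $\mathcal M$.
\end{proof}

\begin{rem}
Adding $(\lambda^0)^TAx$ to the objective and replacing $\lambda$ by $\lambda-\lambda^0$ moves our initial points to the origin. So almost sure convergence from the origin is also undecidable, for a family of programs that differ only in their linear costs. Multiplying $f$ and $\lambda^0$ by $\beta$ gives Theorem \ref{thm:main} for any prescribed rational penalty. The theorem also holds for any larger number of blocks. Indeed, one can add blocks with separate constraints $x_i=0$, and a uniform permutation induces a uniform order on the original three.
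\end{rem}

\section{Conclusions}\label{sec:concl}

Global linear convergence of ADMM in all fixed orders does not carry over to random orders. On one convex quadratic program with two free auxiliary blocks, the halting problem reduces to deciding whether RP-ADMM converges from a given point. Hence no decidable condition on the data and the initial point characterizes its almost sure convergence on convex quadratic programs with inequality constraints.

Our results concern the classical unit dual step, and in the random method the multiplier is updated after the three blocks. They do not settle the particular five-variable scheme of \cite{LXZ} when its multipliers are shuffled along with its blocks. We also leave open whether almost sure convergence from all initial points is undecidable.

\begin{thebibliography}{99}

\bibitem{BBKT} Blondel, V.D., Bournez, O., Koiran, P., Tsitsiklis, J.N.: The stability of saturated linear dynamical systems is undecidable. J. Comput. Syst. Sci. 62, 442--462 (2001)

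\bibitem{CHYY} Chen, C., He, B., Ye, Y., Yuan, X.: The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. Math. Program. 155, 57--79 (2016)

\bibitem{CLLY} Chen, C., Li, M., Liu, X., Ye, Y.: Extended ADMM and BCD for nonseparable convex minimization models with quadratic coupling terms: convergence analysis and insights. Math. Program. 173, 37--77 (2019)

\bibitem{GM} Gabay, D., Mercier, B.: A dual algorithm for the solution of nonlinear variational problems via finite element approximation. Comput. Math. Appl. 2, 17--40 (1976)

\bibitem{GXZ} Gao, X., Xu, Y., Zhang, S.: Randomized primal-dual proximal block coordinate updates. arXiv:1605.05969 (2016)

\bibitem{GlM} Glowinski, R., Marroco, A.: Sur l'approximation, par \'el\'ements finis d'ordre un, et la r\'esolution, par p\'enalisation-dualit\'e, d'une classe de probl\`emes de Dirichlet non lin\'eaires. RAIRO Anal. Num\'er. 9, 41--76 (1975)

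\bibitem{HY} He, B., Yuan, X.: Balanced augmented Lagrangian method for convex programming. arXiv:2108.08554 (2021)

\bibitem{KCG} Koiran, P., Cosnard, M., Garzon, M.: Computability with low-dimensional dynamical systems. Theor. Comput. Sci. 132, 113--128 (1994)

\bibitem{KY} Kushner, H.J., Yin, G.G.: Stochastic Approximation and Recursive Algorithms and Applications, 2nd edn. Springer (2003)

\bibitem{LXZ} Li, S., Xia, Y., Zhang, T.: Alternating direction method of multipliers for convex programming: a lift-and-permute scheme. arXiv:2203.16271 (2022)

\bibitem{MZY} Mihi\'c, K., Zhu, M., Ye, Y.: Managing randomization in the multi-block alternating direction method of multipliers for quadratic optimization. arXiv:1903.01786 (2019)

\bibitem{Min} Minsky, M.L.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)

\bibitem{SS} Siegelmann, H.T., Sontag, E.D.: On the computational power of neural nets. J. Comput. Syst. Sci. 50, 132--150 (1995)

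\bibitem{SLY} Sun, R., Luo, Z.-Q., Ye, Y.: On the efficiency of random permutation for ADMM and coordinate descent. Math. Oper. Res. 45, 233--271 (2020)

\bibitem{WYZ} Wang, Y., Yin, W., Zeng, J.: Global convergence of ADMM in nonconvex nonsmooth optimization. J. Sci. Comput. 78, 29--63 (2019)

\bibitem{XW} Xu, K., Wang, X.: AI-assisted discovery and construction of a counterexample to the convergence of three-block ADMM with the identity matrix as its third constraint block. arXiv:2608.14396 (2026)

\bibitem{YY} Yan, M., Yin, W.: Self equivalence of the alternating direction method of multipliers. arXiv:1407.7400 (2014)

\end{thebibliography}

\end{document}
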